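# A compliance threshold for nonparametric instrumental regression with right censored durations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the effect of an endogenous discrete treatment on a right censored duration, in the instrumental model of Beyhum, Florens and Van Keilegom (2020). Censoring leaves the upper quantiles partially identified. We ask whether their sharp identified set can be estimated. In an experiment with $L\ge3$ arms, the answer depends on compliance and changes at exactly $1-1/L$. If subjects of every rank follow their assignment with at least this probability, the identified set is connected, has a finite description at each quantile, and is Lipschitz in the survival functions. It can then be estimated at the rate $n^{-1/2}$ without smoothing. For every lower compliance level, we construct a smooth one-parameter family along which the sharp upper bound on a median treatment effect jumps. No estimator is uniformly consistent on this family, although all its members would be point identified without censoring.

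## 1 Introduction

The aim of this paper is to determine when sharp bounds on the effect of a treatment on a censored duration can be learned from data. Let $W$ be a random assignment to one of $L$ arms and $Z$ the arm actually taken. The duration is $T=\varphi_Z(U)$, where the rank variable $U$ is independent of $W$ but not of $Z$. Follow-up ends at a date $c_0$. Beyhum, Florens and Van Keilegom (2020), henceforth BFV, identify and estimate $\varphi$ up to the first value $u_0$ at which one of the functions $\varphi_\ell$ reaches $c_0$. Beyond $u_0$ they give an outer set and point out that it is not sharp.

With discrete $Z$ and $W$, the inverse problem below $u_0$ needs no regularization. Is the set-valued problem above $u_0$ also well posed? Suppose that $L\ge3$ and that subjects of every rank comply with probability at least $\rho$. We show that this guarantees a well-posed problem if and only if
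$$\rho\ge 1-1/L .$$
On this side of the threshold, we describe the identified set exactly and estimate it at the parametric rate. On the other side, the set can have a second component that disappears under an arbitrarily small smooth change in the distribution. We also find the exact boundary when compliance differs across arms.

The threshold has a simple origin. Once $\varphi_1$ has passed $c_0$, the equation for group 1 becomes an inequality: the members of this group who took other arms cannot fill more than the available ranks. A candidate for $\varphi$ may give the same rank to noncompliers whose true ranks differ. Each of the $L-1$ other arms can then fill a share of at most $(1-\rho)/\rho$. The inequality can therefore be violated only if $(L-1)(1-\rho)/\rho>1$.

The model is the quantile model of Chernozhukov and Hansen (2005). Fusejima (2020) studies point identification with several arms and no censoring. Later work on durations either keeps a non-sharp outer set (Beyhum, Florens and Van Keilegom, 2021) or identifies quantiles below the censoring limit (Beyhum, Centorrino, Florens and Van Keilegom, 2022; Beyhum, Tedesco and Van Keilegom, 2022).

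The closest results on sharpness are those of Chesher (2010), Chesher and Rosen (2017) and Chesher, Kim and Rosen (2023). They characterize identified sets of whole functions by inequalities, and Lemma 3.1 below is an instance of their approach. Identified sets are known to be possibly disconnected with ordered outcomes (Chesher and Smolinski, 2012) and discontinuous with discrete responses (Khan, Komarova and Nekipelov, 2026). To our knowledge, the finite description, the stability result and the threshold are new.

Theorem 4.1 establishes a minorant condition of the kind assumed by Chernozhukov, Hong and Tamer (2007), and we use their level-set estimator. Our contraction arguments resemble those of Harrison and Reiman (1981) for reflected processes and of Kaido and Wüthrich (2021) for instrumental quantile regression.

Section 2 presents the model, Section 3 treats identification and Section 4 estimation. Section 5 concludes. The longer proofs are in Appendices A, B and C.

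## 2 The model

The variables $Z$ and $W$ have support $\{1,\dots,L\}$, with $L\ge2$. Let $\Phi$ be the set of $\psi=(\psi_1,\dots,\psi_L)$ whose components are increasing bijections of $\mathbb R_+$. The model is
$$T=\varphi_Z(U),\qquad \varphi\in\Phi,\qquad U\sim\mathrm{Exp}(1),\qquad U\text{ independent of }W. \tag{2.1}$$
Unlike BFV, we do not require $\varphi$ to be differentiable. With $S(t,\ell|k)=\mathbb P(T\ge t,Z=\ell\mid W=k)$, the vector $\theta=\varphi(u)$ solves
$$\sum_{\ell=1}^L S(\theta_\ell,\ell|k)=e^{-u},\qquad k=1,\dots,L. \tag{2.2}$$

We observe $\min(T,C)$, $I(T\le C)$, $Z$ and $W$. Given $(Z,W)$, the censoring time $C$ is independent of $T$ and its support has upper endpoint $c_0\in(0,\infty)$. The data thus identify $S$ on $[0,c_0]$. Let $u_0=\min_\ell\varphi_\ell^{-1}(c_0)$.

The identified set $\mathcal I=\mathcal I(S)$ consists of the $\psi\in\Phi$ that reproduce $S$ on $[0,c_0]$ in some model (2.1). We write $\Theta(u)=\{\psi(u):\psi\in\mathcal I\}$. Since the data do not restrict how far a duration exceeds $c_0$, we use the pseudo-distance
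$$d(\psi,\psi')=\sup_{u\ge0}\max_\ell|\psi_\ell(u)\wedge c_0-\psi'_\ell(u)\wedge c_0|$$
and the associated Hausdorff distance $d_H$. Quantile and average treatment effects on $T\wedge c_0$ are 2-Lipschitz for $d$.

Let $g_{k\ell}(u)=\mathbb P(Z=\ell\mid U=u,W=k)$. The model has *compliance* $\rho\in(0,1)^L$ if $g_{kk}(u)\ge\rho_k$ for all $k$ and $u$. The threshold condition is:

**(T)** For every $k$, $\ (1-\rho_k)\sum_{\ell\ne k}\rho_\ell^{-1}\le1$.

When the $\rho_k$ are equal, (T) says that they are at least $1-1/L$. Our positive results hold under a more general assumption.

**(D)** There are $\gamma>0$ and numbers $b_{k\ell}\in[\gamma,1-\gamma]$, $k\ne\ell$, such that, for all $k\ne\ell$ and all $u$,
$$\sum_{j\ne k}b_{kj}\le1,\qquad g_{\ell\ell}(u)\ge\gamma,\qquad g_{k\ell}(u)\le b_{k\ell}\,g_{\ell\ell}(u).$$

If $L\ge3$, compliance $\rho$ and (T) imply (D). Indeed, take $b_{k\ell}=(1-\rho_k)/\rho_\ell$ and let $\gamma$ be the smallest of the $b_{k\ell}$ and $\rho_k$. If $L=2$, (D) holds whenever $\inf_u(g_{22}(u)-g_{12}(u))>0$. These assumptions describe the process generating the data. They are not imposed on the competing models that define $\mathcal I$.

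## 3 Identification

### 3.1 Observational equivalence

For $\theta\in\mathbb R_+^L$, define
$$R_{k,u}(\theta)=\sum_{\ell=1}^L S(\theta_\ell\wedge c_0,\ell|k)-e^{-u},\qquad M_k(\theta)=\sum_{\ell:\,\theta_\ell>c_0}S(c_0,\ell|k).$$
The outer set of BFV rests on the inequalities $R_{k,u}(\theta)\ge0$.

**Lemma 3.1.** *A function $\psi\in\Phi$ belongs to $\mathcal I$ if and only if, for each $k$, the map $u\mapsto R_{k,u}(\psi(u))$ is nondecreasing and $R_{k,u}(\psi(u))\le M_k(\psi(u))$ for all $u$.*

**Proof.** In a model with regression function $\psi$,
$$R_{k,u}(\psi(u))=\mathbb P(U\le u,\,T>c_0\mid W=k).$$
This is nondecreasing in $u$, and the event implies $\psi_Z(u)>c_0$. Both conditions are therefore necessary.

Conversely, fix $k$ and write $R(u)=R_{k,u}(\psi(u))$ and $m_\ell=S(c_0,\ell|k)$. The function $R$ rises continuously from $0$ to $\sum_\ell m_\ell$. Number the arms so that $\psi_\ell^{-1}(c_0)$ is nondecreasing in $\ell$, and set
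$$\mathbb P(U\le u,Z=\ell\mid W=k)=S(0,\ell|k)-S(\psi_\ell(u)\wedge c_0,\ell|k)+\Big(R(u)-\sum_{j<\ell}m_j\Big)^+\wedge m_\ell .$$
These functions are continuous and nondecreasing, and they sum to $1-e^{-u}$. The last term tends to $m_\ell$. It vanishes while $\psi_\ell(u)\le c_0$, by the upper bound on $R$. Hence $T=\psi_Z(U)$ reproduces $S$ on $[0,c_0]$. $\square$

### 3.2 The identified set under high compliance

Lemma 3.1 involves a continuum of constraints on an unknown function. Under (D), they reduce to finitely many at each quantile. Say that $(u',\theta')$ *follows* $(u,\theta)$ if:

- $u'>u$ and $\theta'_\ell>\theta_\ell$ for all $\ell$;
- no $\ell$ satisfies $\theta_\ell<c_0<\theta'_\ell$;
- $R_{k,u}(\theta)\le R_{k,u'}(\theta')\le M_k(\theta')$ for all $k$.

**Theorem 3.1.** *Under Assumption (D), the following hold.*

*(i) Every $\psi\in\mathcal I$ equals $\varphi$ on $[0,u_0]$.*

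*(ii) For $u>u_0$, $\theta\in\Theta(u)$ if and only if $(u,\theta)$ can be reached from $(u_0,\varphi(u_0))$ in at most $L$ steps, each point following the previous one.*

*(iii) In particular, let $u>u_0$ and suppose that $\theta_\ell\le c_0$ whenever $\varphi_\ell(u_0)<c_0$. Then $\theta\in\Theta(u)$ if and only if*
$$\theta_k>\varphi_k(u_0)\quad\text{and}\quad 0\le R_{k,u}(\theta)\le M_k(\theta),\qquad k=1,\dots,L. \tag{3.1}$$

*(iv) The set $\mathcal I$ is path-connected for $d$. The identified set of any quantile or average treatment effect on $T\wedge c_0$ is thus an interval.*

The proof is in Appendix A.

### 3.3 A special case

In the Illinois bonus experiment analyzed by BFV, a subject takes either the assigned arm or the control arm 1. Such a design satisfies (D) at any take-up rate $g_{kk}\ge\pi>0$. To see this, take $\gamma=\pi/L$, $b_{k1}=1-(L-1)\gamma$, and all other $b_{k\ell}$ equal to $\gamma$.

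Suppose that the control arm reaches $c_0$ strictly first, and let $u>u_0$. A vector with $\theta_2,\dots,\theta_L\le c_0$ belongs to $\Theta(u)$ exactly when $\theta_1>c_0$ and
$$\theta_k>\varphi_k(u_0),\qquad e^{-u}-S(c_0,1|k)\le S(\theta_k,k|k)\le e^{-u},\qquad k\ge2 .$$
For instance, let $L=2$, $\varphi(u)=(10u,5u)$, $c_0=10$ and $g_{22}=3/4$. At $u=1.5$, the outer set of BFV for $\varphi_2(u)=7.5$ is $[0,8.72]$. The identified set is $[6.06,8.72]$.

### 3.4 Below the threshold

Fix $0<\lambda\le\min(1/4,1/L)$. Let $\mathcal P(\rho)$ be the class of models that have compliance $\rho$ and satisfy:

**(R)** $\mathbb P(W=k)\ge\lambda$, $\ \mathbb P(C=c_0\mid Z,W)\ge\lambda$, and $S(t,k|k)-S(t',k|k)\ge\lambda(t'-t)/c_0$ for all $k$ and $0\le t\le t'\le c_0$.

**Theorem 3.2.** *Let $L\ge3$ and suppose that (T) fails. There are $h>0$ and models $P_\tau=(1-\tau)P_0+\tau P_1$ in $\mathcal P(\rho)$, $\tau\in[0,1]$, with a common $\varphi$ and infinitely differentiable $S$, that have the following properties. Let $J_\tau$ be the identified set of the median effect $\varphi_2(\log2)-\varphi_3(\log2)$ under $P_\tau$.*

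*(i) For every $\tau$, both medians are below $c_0$ throughout $\mathcal I$, and*
$$0\in J_\tau\subset[0,h/2]\cup[3h/2,2h].$$

*(ii) $2h\in J_0$, whereas $J_1\subset[0,h/2]$.*

*(iii) Under $P_1$, the conclusion of Theorem 3.1(iii) is false.*

*(iv) For every $\tau$ and $u$, the uncensored system (2.2) has a unique solution.*

Thus $J_0$ is disconnected and $\sup J_\tau$ is discontinuous in $\tau$. By (iv), the instrument would identify all of $\varphi$ in the absence of censoring. The proof is in Appendix C.

## 4 Estimation

### 4.1 An error bound

Let $Q(\psi)$ be the largest violation of the constraints of Lemma 3.1. That is, $Q(\psi)$ is the smallest $\varepsilon\ge0$ such that, for all $k$ and $u\le u'$,
$$R_{k,u}(\psi(u))\le R_{k,u'}(\psi(u'))+\varepsilon,\qquad R_{k,u}(\psi(u))\le M_k(\psi(u))+\varepsilon .$$
Let $\|S-S'\|=\max_k\sum_\ell\sup_{t\le c_0}|S(t,\ell|k)-S'(t,\ell|k)|$. Replacing $S$ by $S'$ changes $Q(\psi)$ by at most $2\|S-S'\|$.

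**Theorem 4.1.** *Under Assumptions (D) and (R), with $\Gamma=c_0\lambda^{-1}(17/\gamma^2)^L$,*
$$d(\psi,\mathcal I)\le\Gamma\,Q(\psi)\qquad\text{for all }\psi\in\Phi .$$
*Consequently, two models that satisfy these assumptions with the same constants obey*
$$d_H(\mathcal I(S),\mathcal I(S'))\le2\Gamma\|S-S'\|. \tag{4.1}$$

The proof is in Appendix B.

### 4.2 Estimation procedure

Consider an i.i.d. sample of size $n$. Let $\widehat S(t,\ell|k)$ be the sample frequency of $Z=\ell$ in group $k$, multiplied by the left-continuous Kaplan–Meier estimator in the cell $\{Z=\ell,W=k\}$. It is zero for an empty cell.

Bitouzé, Laurent and Massart (1999) show that a Kaplan–Meier estimator $\widehat F$ of a distribution function $F$, based on $N$ observations with censoring distribution function $F_C$, satisfies
$$\mathbb P\big(\sqrt N\,\|(1-F_C)(\widehat F-F)\|_\infty>x\big)\le2.5\,e^{-2x^2+cx},\qquad x>0,$$
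for an absolute constant $c$. Under (R), $1-F_C\ge\lambda$ on $[0,c_0)$. A cell of size $N$ in a group of size $n_k$ therefore contributes a Kaplan–Meier error of order $(N/n_k)N^{-1/2}\le n_k^{-1/2}$. The frequencies have errors of the same order, so
$$\|\widehat S-S\|=O_P(n^{-1/2})\quad\text{uniformly over the models satisfying (R).} \tag{4.2}$$

Let $\widehat Q$ be $Q$ computed from $\widehat S$, and define
$$\widehat{\mathcal I}(\varepsilon)=\{\psi\in\Phi:\widehat Q(\psi)\le2\varepsilon\}.$$
On the event $\|\widehat S-S\|\le\varepsilon$, this set contains $\mathcal I$ whatever the compliance. Under (D) and (R), Theorem 4.1 also gives $d_H(\widehat{\mathcal I}(\varepsilon),\mathcal I)\le4\Gamma\varepsilon$ on this event.

When $C=c_0$, the values of $\widehat S$ are empirical frequencies of intervals for the lexicographic order on $(Z,T\wedge c_0)$. Massart's (1990) inequality $\mathbb P(\|\widehat F-F\|_\infty>x)\le2e^{-2Nx^2}$ then shows that
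$$\varepsilon=L\sqrt{2\log(2L/\alpha)/\min\nolimits_k n_k}$$
yields a confidence set for $\mathcal I$ of level $1-\alpha$ in finite samples.

To avoid choosing $\varepsilon$, fix a sequence of models whose functions $S$ are dense among those of $\mathcal P(\rho)$. Let $\widetilde S$ be the first of these functions that minimizes the distance to $\widehat S$ up to $1/n$, and put $\widetilde{\mathcal I}=\mathcal I(\widetilde S)$.

### 4.3 The compliance threshold

**Theorem 4.2.** *Let $L\ge3$ and $\rho\in(0,1)^L$.*

*(i) If (T) holds, then $d_H(\widetilde{\mathcal I},\mathcal I)=O_P(n^{-1/2})$ uniformly over $\mathcal P(\rho)$.*

*(ii) If (T) fails, then, for every $n$ and every estimator $\mathcal I_n$, the models of Theorem 3.2 satisfy*
$$\sup_{\tau\in[0,1]}P_\tau\big(d_H(\mathcal I_n,\mathcal I)\ge h/4\big)\ge1/2 .$$

**Proof.** We have $\|\widetilde S-S\|\le2\|\widehat S-S\|+1/n$, so (i) follows from (4.1) and (4.2).

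For (ii), we use Le Cam's two-point argument. The sets $\{\tau:\sup J_\tau\le h/2\}$ and $\{\tau:\sup J_\tau\ge3h/2\}$ are nonempty and cover $[0,1]$. They therefore contain points $\tau$ and $\tau'$ that are arbitrarily close. The median effect is 2-Lipschitz for $d$, so the two identified sets are at Hausdorff distance at least $h/2$. No set is at distance less than $h/4$ from both. The two laws of the sample are within $n|\tau-\tau'|$ in total variation, so the two error probabilities sum to at least $1-n|\tau-\tau'|$. $\square$

Part (ii) applies even if one knows the family and only $\tau$ is unknown. Smoothness of the densities does not restore uniform consistency.

## 5 Conclusion and future research

For experiments with at least three arms, a lower bound on compliance guarantees that the sharp identified set can be estimated uniformly if and only if it satisfies (T). The same condition separates connected from possibly disconnected identified sets. The threshold concerns the worst case over a class of designs. Particular designs with lower compliance, such as those of Section 3.3, remain well posed.

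We have not optimized $\Gamma$ or quantified $h$, and we have not studied how to compute the set estimators efficiently. It would also be useful to find the analogue of (T) when the instrument has more values than the treatment.

## Appendix A: Proof of Theorem 3.1

Write $v=1-e^{-u}$, $v_0=1-e^{-u_0}$, $\kappa=1-\gamma$ and $m_{k\ell}=S(c_0,\ell|k)$. The maximum norm is denoted by $|\cdot|$. We replace $\theta_\ell$ by the coordinate
$$x_\ell=\mathbb P(T\le\theta_\ell\wedge c_0,Z=\ell\mid W=\ell).$$
Since $g_{\ell\ell}\ge\gamma$, this maps $[0,c_0]$ homeomorphically onto an interval $[0,\bar x_\ell]$. Put
$$H_{k\ell}(x_\ell)=\mathbb P(T\le\theta_\ell\wedge c_0,Z=\ell\mid W=k),\qquad H_k(x)=x_k+\sum_{\ell\ne k}H_{k\ell}(x_\ell).$$
By (D), $H_{k\ell}$ is nondecreasing and $b_{k\ell}$-Lipschitz, $S(t,\ell|k)\le b_{k\ell}S(t,\ell|\ell)$, and $m_{kk}>0$. For a proper subset $A$ of the arms,
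$$\sum_{\ell\in A\setminus\{k\}}b_{k\ell}\le\kappa,\qquad k\in A. \tag{A.1}$$

We regard $v$ as time. Along a path $x(v)$, the residual $R_{k,u}$ becomes $r_k(v)=v-H_k(x(v))$. Arm $\ell$ *finishes* when $x_\ell$ reaches $\bar x_\ell$. Let $M_k^A=\sum_{\ell\notin A}m_{k\ell}$. If the arms outside $A$ have finished, then
$$M_k^A-r_k(v)=1-v-\sum_{\ell\in A}S(\theta_\ell\wedge c_0,\ell|k). \tag{A.2}$$

Call a continuous path with $x(0)=0$ *admissible* if:

- each coordinate increases strictly until it finishes and is then constant;
- each $r_k$ is nondecreasing;
- $r_k(v)$ is at most the sum of the $m_{k\ell}$ over the arms that finished strictly before $v$.

By (A.2) and $m_{kk}>0$, every arm of an admissible path on $[0,1)$ finishes. By Lemma 3.1, these paths are exactly the images of the members of $\mathcal I$.

**Lemma A.1.** *Suppose that the row sums of $(b_{k\ell})$ are at most $\Sigma$, where $\Sigma\ge1$. Suppose also that every entry, and every row sum with one term deleted, is at most $\kappa$. Then*
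$$(1-\kappa\Sigma)|x-y|\le(1+\Sigma)|H(x)-H(y)|.$$
*In particular, under (D), $|x-y|\le(2/\gamma)|H(x)-H(y)|$.*

**Proof.** Let $z=x-y$ and $f=H(x)-H(y)$. Then $f_k=z_k+\sum_{\ell\ne k}b'_{k\ell}z_\ell$ for some $b'_{k\ell}\in[0,b_{k\ell}]$. By symmetry, assume that $z_k=|z|$. If another coordinate is nonnegative, then $f_k\ge(1-\kappa)|z|$, which suffices. Otherwise let $z_j<0$ be the smallest coordinate. Then $f_k\ge|z|+\Sigma z_j$ and $f_j\le z_j+\kappa|z|$, so $f_k-\Sigma f_j\ge(1-\kappa\Sigma)|z|$. $\square$

In the next three lemmas, $A$ is a nonempty proper subset of the arms, and the coordinates outside $A$ have finished.

**Lemma A.2.** *Let $x$ be admissible on $[0,s]$. Extend it continuously to $[s,s']$ within $\prod_\ell[0,\bar x_\ell]$, with the coordinates in $A$ strictly increasing and the others constant. Suppose that, for $k\in A$, $r_k$ is nondecreasing and at most $M_k^A$ on $[s,s']$. Then $s'<1$ and the extension is admissible.*

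**Proof.** For $\ell\in A$, the monotonicity of $r_\ell$ makes $x_\ell$ 1-Lipschitz. Also, (A.2) gives $m_{\ell\ell}\le S(\theta_\ell,\ell|\ell)\le1-v$, so $s'<1$. Now let $k\notin A$. Since $\sum_{\ell\in A}b_{k\ell}\le1$, the map $v\mapsto H_k(x(v))$ is 1-Lipschitz and $\sum_{\ell\in A}S(\theta_\ell,\ell|k)\le1-v$. Thus $r_k$ is nondecreasing and at most $M_k^A$. $\square$

**Lemma A.3.** *Let $B\subset A$ and $0<\eta\le\gamma$. From any point there is a motion, lasting until an arm of $A$ finishes, such that:*

- *for $k\in B$, $x_k$ has speed $\eta$ and $r_k$ is nondecreasing;*
- *for $k\in A\setminus B$, $x_k$ has speed in $[\gamma,1]$ and $r_k$ is constant.*

**Proof.** For $k\ne\ell$, extend $H_{k\ell}$ by constants outside $[0,\bar x_\ell]$. At elapsed time $t$, set $z_k=x_k+\eta t$ on $B$ and $z_k=x_k$ outside $A$, and solve
$$z_k=H_k(x)+t-\sum_{\ell\ne k}H_{k\ell}(z_\ell),\qquad k\in A\setminus B .$$
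By (A.1), the right side is a contraction, so there is a unique solution $z(t)$, and $z(0)=x$. For $t'>t$, the contraction at $t'$ maps the box $\prod_{k\in A\setminus B}[z_k(t)+\gamma(t'-t),\,z_k(t)+t'-t]$ into itself. This gives the bounds on the speeds. For $k\in B$, $H_k(z(t))$ has speed at most $\eta+\kappa\le1$. $\square$

The motion with $B=\emptyset$, restarted whenever an arm finishes, is called the *full-speed continuation*. Once all arms have finished, $r_k(v)=v-H_k(\bar x)\le\sum_\ell m_{k\ell}$. By Lemma A.2, the full-speed continuation therefore extends any admissible path with a finished arm to an admissible path on $[0,1)$.

**Lemma A.4.** *Let $v<v'$. Suppose that $x_k<x'_k$ and $H_k(x')-H_k(x)\le v'-v$ for all $k\in A$. Then $x$ and $x'$ are joined on $[v,v']$ by a continuous path along which, for $k\in A$, $x_k$ is strictly increasing and $r_k$ is nondecreasing.*

**Proof.** We use Menger's construction of a path by successive midpoints. Let $t=(v'-v)/2$. Consider the box of points $z$ such that $z_k-x_k$ and $x'_k-z_k$ lie in $[0,t]$ for all $k$. It is nonempty because $x'_k-x_k\le2t$. For $k\in A$, put
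$$\alpha_k(z)=t-\sum_{\ell\ne k}\big[H_{k\ell}(z_\ell)-H_{k\ell}(x_\ell)\big],\qquad \alpha'_k(z)=t-\sum_{\ell\ne k}\big[H_{k\ell}(x'_\ell)-H_{k\ell}(z_\ell)\big].$$
Both lie in $[\gamma t,t]$ by (A.1), and $\alpha_k+\alpha'_k\ge x'_k-x_k$ by hypothesis. The continuous map with coordinates
$$x_k+(x'_k-x_k)\frac{\alpha_k(z)}{\alpha_k(z)+\alpha'_k(z)},\qquad k\in A,$$
therefore sends the box into itself. By Brouwer's theorem it has a fixed point $z$, at which
$$0<z_k-x_k\le\alpha_k(z),\qquad 0<x'_k-z_k\le\alpha'_k(z).$$
Hence the pairs $(x,z)$ and $(z,x')$ satisfy the hypothesis on the two halves of $[v,v']$. Repeating the construction defines the path at all dyadic times. There, its coordinates in $A$ are strictly increasing and 1-Lipschitz, and the corresponding $r_k$ are nondecreasing. Its continuous extension has the same properties. $\square$

**Proof of Theorem 3.1.** (i) An admissible path has $r=0$ until its first arm finishes. By Lemma A.1, two admissible paths agree until the earlier of their first finishing times. These times must then both equal $v_0$.

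(ii) and (iii). Given $\psi\in\mathcal I$, insert between $u_0$ and $u$ the values $\psi_\ell^{-1}(c_0)$ that lie in $(u_0,u)$. There are at most $L-1$ of them, and there are none in case (iii). By Lemma 3.1, the corresponding points of the graph of $\psi$ follow one another.

Conversely, start with $\varphi$ on $[0,u_0]$ and treat the steps in order. For a step from $(u',\theta')$ to $(u'',\theta'')$, let $A=\{\ell:\theta'_\ell<c_0\}$. This is a proper subset, and $M_k(\theta'')=M_k^A$. Interpolate the arms of $A$ by Lemma A.4, and interpolate the other components of $\psi$ linearly above $c_0$. For $k\in A$, the residual is bounded by its final value, hence by $M_k^A$. Lemma A.2 shows that the path remains admissible; if $A$ is empty there is nothing to check. After the last step, use the full-speed continuation. Since $R_{k,u_0}(\varphi(u_0))=0$, a single step amounts to (3.1).

(iv) Let $x$ be admissible on $[0,1)$, with residuals $r_k$. For $s\ge v_0$, let $x^s$ agree with $x$ up to $s$ and then continue at full speed. For $v\ge s$, the $k$th residual of $x^s$ is at least $r_k(s)$, with equality while $k$ is unfinished. Thus, for each arm $k$ unfinished at $v_0$,
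$$x^s_k(v)=\min\Big\{\bar x_k,\ v-r_k(s)-\sum_{\ell\ne k}H_{k\ell}(x^s_\ell(v))\Big\}.$$
The $r_k$ are 1-Lipschitz, so (A.1) gives $|x^s(v)-x^{s'}(v)|\le|s-s'|/\gamma$ for $v\ge\max(s,s')$. The bound also holds at earlier times, because admissible paths are nondecreasing and 1-Lipschitz. Now $x^s=x$ once all arms have finished, while $x^{v_0}$ does not depend on $x$. The inverse change of coordinates is uniformly continuous, so $\mathcal I$ is path-connected for $d$. $\square$

## Appendix B: Proof of Theorem 4.1

We keep the notation of Appendix A. Let $y$ be the path of $\psi$, let $r^y$ be its residual, and let $\varepsilon=Q(\psi)$. By Lemma 3.1 we may assume that $\varepsilon>0$. For $v\le v'$, the definition of $Q$ gives
$$r^y_k(v)\le r^y_k(v')+\varepsilon,\qquad\text{hence}\qquad 0\le y_k(v')-y_k(v)\le v'-v+\varepsilon. \tag{B.1}$$
We construct an admissible path $x$ close to $y$. The idea is to let each arm run at full speed unless it is well ahead of $y$.

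**Lemma B.1.** *Let $x$ be admissible on $[0,s]$ and suppose that its unfinished arms at $s$ form a nonempty proper subset $A$. Suppose that $|x-y|\le\beta$ on $[0,s]$, where $\beta\ge\varepsilon$. Then $x$ has an admissible extension, lasting until a further arm finishes, on which $|x-y|\le17\beta/\gamma^2$.*

**Proof.** Let $a=7\beta/\gamma$. Let $\bar s<1$ be the first time $v\ge s$ at which $y_j(v)=\bar x_j$ for some $j\in A$. Divide $[s,\bar s]$ into steps of length at most $\beta$. In each step, apply Lemma A.3 with $\eta=\min(\gamma,\beta)$ and with $B$ the set of $k\in A$ such that $x_k-y_k\ge a$ at the start of the step. After $\bar s$, take $B=\emptyset$. Stop as soon as an arm of $A$ finishes. For $k\notin A$, we have $0\le x_k-y_k\le\beta$ throughout.

We first consider the part of the construction that lies in $[s,\bar s]$. Let $k\in A$. During the latest step in which $k\notin B$, the coordinate $x_k$ gains at most $\beta$. It gains at most $\eta$ afterwards. Therefore
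$$x_k-y_k\le a+2\beta. \tag{B.2}$$
Let $E$ be the supremum of $\max_{k\in A}(y_k-x_k)^+$ over this period. Since $r_k-r^y_k=H_k(y)-H_k(x)$, (A.1) and (B.2) yield
$$-\kappa a-3\beta\le(r_k-r^y_k)-(y_k-x_k)\le\kappa E,\qquad k\in A. \tag{B.3}$$

During a step in which $k\in B$, (B.1) gives $y_k-x_k\le2\beta-a$, so $r_k\le r^y_k+2\beta-a+\kappa E$. During the other steps, $r_k$ is constant. Using (B.1) again,
$$r_k(v)\le\max\big\{r_k(s),\ r^y_k(v)+3\beta-a+\kappa E\big\}. \tag{B.4}$$
Moreover, $r_k(s)\le r^y_k(s)+2\beta\le r^y_k(v)+3\beta$. Combining this with (B.4) and the left inequality in (B.3), we obtain
$$E\le\kappa a+6\beta+(\kappa E-a)^+ .$$
If $\kappa E>a$, this reads $\gamma(E+a)\le6\beta$, which contradicts $\gamma a=7\beta$. Hence $E\le\kappa a+6\beta\le a$, and so $3\beta-a+\kappa E\le-4\beta$.

On $(s,\bar s]$, no component of $\psi$ with index in $A$ exceeds $c_0$, so $r^y_k\le M_k^A+\varepsilon$. Since also $r_k(s)\le M_k^A$, (B.4) gives $r_k\le M_k^A$ for $k\in A$. These residuals stay constant after $\bar s$. By Lemma A.2, the extension is admissible.

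Finally, at $\bar s$ some arm $j\in A$ is within $a$ of finishing. Its speed is then at least $\gamma$, so the construction stops within a further time $a/\gamma$. By (B.1) and (B.2), the error never exceeds $a+3\beta+a/\gamma\le17\beta/\gamma^2$. $\square$

**Proof of Theorem 4.1.** On $[0,v_0]$, let $x$ be the path of the true function $\varphi$. Its speeds are $g_{kk}\in[\gamma,1]$. Let $v_1$ be the first finishing time of $y$. Up to $\min(v_0,v_1)$ we have $r=0$ and $|r^y|\le\varepsilon$, so $|x-y|\le2\varepsilon/\gamma$ by Lemma A.1.

If $v_1<v_0$, some arm of $x$ is within $2\varepsilon/\gamma$ of finishing at $v_1$, whence $v_0-v_1\le2\varepsilon/\gamma^2$. In either case, (B.1) gives $|x-y|\le17\varepsilon/\gamma^2$ on $[0,v_0]$.

Apply Lemma B.1 at most $L-1$ times, until all arms of $x$ have finished. From then on, $|x-y|$ cannot increase. We obtain an admissible path with $|x-y|\le(17/\gamma^2)^L\varepsilon$ on $[0,1)$. By (R), the inverse change of coordinates is $c_0/\lambda$-Lipschitz, which proves the first claim.

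A member of $\mathcal I(S')$ has $Q\le2\|S-S'\|$ under $S$, and conversely. This proves (4.1). $\square$

## Appendix C: Proof of Theorem 3.2

We first construct local patterns of noncompliance that prevent a candidate from keeping a given displacement from the truth. We then place many of them on both sides of the median.

Put $\sigma_k=\alpha(1-\rho_k)$ and $b_{k\ell}=\sigma_k/(1-\sigma_\ell)$. The largest row sum $\Sigma$ is continuous and strictly increasing in $\alpha\in[0,1]$. It vanishes at $0$ and exceeds $1$ at $\alpha=1$. Where $\Sigma=1$, every $\sigma_k$ is less than $1/2$ and every row sum with one term deleted is less than $1$. Taking $\alpha$ slightly larger and relabeling the arms, we obtain
$$\sigma_k<\tfrac12,\qquad \Sigma=\sum_{\ell\ge2}b_{1\ell}>1,\qquad \kappa\Sigma<1,$$
where $\kappa$ now denotes the largest row sum with one term deleted.

### C.1 Patterns

A *pattern* is a smooth map $G$ from $\mathbb R$ to the stochastic $L\times L$ matrices that equals the identity outside a bounded set and satisfies $G_{kk}\ge1-\sigma_k$. In particular, $G_{k\ell}\le b_{k\ell}G_{\ell\ell}$. For $w\in\mathbb R$ and $\xi=(\xi_2,\dots,\xi_L)$, consider the system
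$$\sum_{\ell\ge2}\int_w^{t_\ell}G_{k\ell}=\xi_k,\qquad k\ge2. \tag{C.1}$$
In the variables $\int_w^{t_\ell}G_{\ell\ell}$, this is a fixed point equation for a contraction of modulus $\kappa$. It has a unique solution $t(w,\xi)$, which is smooth by the implicit function theorem, and
$$|t_\ell(w,\xi)-w|\le2|\xi|/(1-\kappa). \tag{C.2}$$
As in Lemma A.3, we also have the implication
$$\sum_{\ell\ge2}G_{k\ell}(t_\ell)\,\dot t_\ell=1\ \ (k\ge2)\quad\Longrightarrow\quad 1-\kappa\le G_{\ell\ell}(t_\ell)\,\dot t_\ell\le1\ \ (\ell\ge2). \tag{C.3}$$
The left side holds for $\dot t=\partial_w t(w,\xi)$ whenever $G_{k1}(w)=0$ for all $k\ge2$. Define
$$r(w,\xi)=w-\sum_{\ell\ge2}\int_{-\infty}^{t_\ell(w,\xi)}G_{1\ell}.$$

Let $\Xi$ be the set of $\xi$ with $\xi_2\in[0,1]$, $\xi_3\in[-1,0]$ and $\xi_k=0$ for $k\ge4$. Write $\omega(\xi)=\xi_2-\xi_3\in[0,2]$, and let $\xi^*$ be the point of $\Xi$ with $\omega=2$.

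**Lemma C.1.** *For each $\xi\in\Xi\setminus\{0\}$, there is a pattern, equal to the identity outside $[-2,2]$ and with $G_{k1}=0$ for $k\ge2$, such that:*

*(a) $|t_\ell(w,\xi')-w|\le2$ for all $w$, $\ell$ and $\xi'\in\Xi$;*

*(b) $\partial_wr(0,\xi)<0$;*

*(c) if $\xi\ne\xi^*$, then $r(\cdot,\xi^*)$ is increasing.*

**Proof.** Since $\xi_2\ne\xi_3$, for each $k\ge2$ we can choose $j(k)\in\{2,3\}$ with $\xi_{j(k)}\ne\xi_k$. Fix a small $\varepsilon>0$. Choose distinct points $s_2,\dots,s_L$ with $0<|s_k-\xi_k|\le\varepsilon$, such that $s_k$ and $\xi_{j(k)}$ lie on opposite sides of $\xi_k$.

Let $p_k$ be a smooth nonnegative bump, symmetric about $s_k$, with maximum $p_k(s_k)=\sigma_k$, integral $2|s_k-\xi_k|$, and support of length $O(\varepsilon)$. For small $\varepsilon$, its support lies in $[-2,2]$ and excludes $s_{j(k)}$. For $k\ge2$, set
$$G_{k,j(k)}=p_k,\qquad G_{kk}=1-p_k .$$
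For $\ell\ge2$, let $G_{1\ell}$ be a smooth nonnegative bump with maximum $\sigma_1$ at $s_\ell$, supported within $\varepsilon$ of $s_\ell$. Choose these supports disjoint, and let $G_{11}=1-\sum_{\ell\ge2}G_{1\ell}$.

System (C.1) at $(w,\xi')$ becomes
$$t_k+\int_{t_k}^{t_{j(k)}}p_k=w+\xi'_k .$$
Thus $|t_k-w-\xi'_k|\le2\varepsilon$, which gives (a).

At $(0,\xi)$, the solution is $t=s$, because the integral then equals $\xi_k-s_k$. The matrix $(G_{k\ell}(s_\ell))_{k,\ell\ge2}$ is diagonal, so $\dot t_\ell=1/(1-\sigma_\ell)$. Hence $\partial_wr(0,\xi)=1-\Sigma<0$, which is (b).

For (c), take $8\varepsilon<2-\omega(\xi)$. Along $t(w,\xi^*)$ we have $t_2-t_3\ge2-4\varepsilon$. If $G_{12}(t_2)$ and $G_{13}(t_3)$ were both positive, we would have $t_2-t_3\le\omega(\xi)+4\varepsilon$. So one of them vanishes, and (C.3) gives $\partial_wr\ge1-\kappa>0$. $\square$

A *slot* is an interval of length 8 that carries either one of these patterns, translated to its midpoint, or the identity. In the latter case it is *empty*. Place slots side by side. By (a) and uniqueness, for $w$ in a slot and $\xi\in\Xi$, the neighboring slots do not affect $t(w,\xi)$. They change $r(w,\xi)$ only by a constant.

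**Lemma C.2.** *For each compact $K\subset\Xi\setminus\{0\}$, there is a finite succession of slots, called a barrier for $K$, with the following property. If $w\mapsto\xi(w)\in\Xi$ has nonincreasing coordinates and $w\mapsto r(w,\xi(w))$ is nondecreasing on the barrier, then $\xi(w)\notin K$ at some point of the barrier. Moreover, if $\xi^*\notin K$, then $r(\cdot,\xi^*)$ is increasing on the barrier.*

**Proof.** For $\xi\in K$, take the pattern of Lemma C.1. By (b) and continuity, there are $w_\xi\in(0,1)$ and $\varepsilon_\xi>0$ such that $r(w_\xi,\xi'')<r(0,\xi')$ whenever $\xi'$ and $\xi''$ are within $2\varepsilon_\xi$ of $\xi$. So $\xi(w)$ cannot stay within $2\varepsilon_\xi$ of $\xi$ throughout the corresponding slot.

Cover $K$ by finitely many balls with centers $\xi\in K$ and radii $\varepsilon_\xi$, and let $\varepsilon$ be the smallest radius. A *round* consists of their slots in succession. The barrier consists of more than $2/\varepsilon$ rounds. The sum $\xi_2(w)+\xi_3(w)$ falls by at most 2 in total, so in some round $\xi(w)$ moves by less than $\varepsilon$. At the start of that round it can lie in none of the balls. The last claim follows from (c). $\square$

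### C.2 The models

Let $K_1=\{\xi\in\Xi:1/4\le\omega\le7/4\}$ and $K_2=\{\xi\in\Xi:\omega\ge3/4\}$. Build patterns $G^0$ and $G^1$ from the following pieces, from left to right:

1. a bump of $G_{21}=1-G_{22}$ with integral 1, followed by an empty slot;
2. a barrier for $K_1$;
3. an empty slot centered at 0;
4. a second barrier for $K_1$;
5. a barrier for $K_2$ in $G^1$, and the same number of empty slots in $G^0$;
6. an empty slot, followed by a bump of $G_{31}=1-G_{33}$ with integral 1.

Pieces 2 to 5 form the *central stretch*. Let $G^\tau=(1-\tau)G^0+\tau G^1$.

We write $g$ as a function of $v=1-e^{-u}$. Under $P_\tau$, let $W$ be uniform, let $C=c_0$, and let
$$g(v)=G^\tau(w),\qquad v=\tfrac12+\mu w .$$
Choose $\mu>0$ so small that $2\mu/(1-\kappa)<1/12$ and all six pieces lie in $1/3<v<2/3$. Let $\varphi_1=4c_0v$ for $v\le1/4$, and $\varphi_\ell=4c_0v/3$ for $v\le3/4$ and $\ell\ge2$. Continue these functions above $c_0$ as smooth bijections with positive derivatives in $u$. The models belong to $\mathcal P(\rho)$, have smooth $S$, and are affine in $\tau$. Put $h=4c_0\mu/3$.

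**Proof of Theorem 3.2.** (i) Let $\psi\in\mathcal I$. Let $q_\ell(v)$ be the rank at which $\varphi_\ell$ equals $\psi_\ell(u)\wedge c_0$, and write $q_\ell=\frac12+\mu t_\ell$. The residuals of Lemma 3.1 are
$$R_k(v)=v-\sum_\ell\int_0^{q_\ell(v)}g_{k\ell}.$$
For $k\ge2$, define $\xi_k$ by $\mu\xi_k=\int_0^vg_{k1}-R_k(v)$. Since $q_1\le1/4$ and $g_{k1}=0$ on $[0,1/4]$, the vector $(t_2,\dots,t_L)$ solves (C.1) at $(w,\xi)$. Moreover,
$$R_1+q_1=\tfrac12+\mu\,r(w,\xi). \tag{C.4}$$

Until one of $q_2,\dots,q_L$ reaches $3/4$, Lemma 3.1 gives $0\le R_k\le S(c_0,1|k)$. This bound is $\mu$ for $k=2,3$ and zero for $k\ge4$. Thus $|\xi|\le1$, and (C.2) gives $|q_\ell-v|<1/12$. It follows that $q_2,\dots,q_L$ stay below $3/4$ for all $v\le2/3$. In particular, both medians are below $c_0$.

On the central stretch, $\xi_2=1-R_2/\mu$, $\xi_3=-R_3/\mu$, and $\xi_k=0$ for $k\ge4$. Hence $\xi(w)$ lies in $\Xi$ and has nonincreasing coordinates. By (C.4), $r(w,\xi(w))$ is nondecreasing. Lemma C.2 provides $w'<0<w''$ at which $\xi\notin K_1$. Each of $\xi(w')$ and $\xi(w'')$ therefore lies in one of the two corners
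$$\{\xi_2<\tfrac14,\ \xi_3>-\tfrac14\},\qquad\{\xi_2>\tfrac34,\ \xi_3<-\tfrac34\}.$$
Passing from either corner to the other requires a coordinate to increase. Both points thus lie in the same corner, and by monotonicity so does $\xi(0)$.

In the empty slot, $t_\ell(0,\xi)=\xi_\ell$. The median effect of $\psi$ is therefore $h\,\omega(\xi(0))$, which lies in $[0,h/2]\cup[3h/2,2h]$. The true effect is zero. This proves (i).

(ii) If $\xi(0)$ lies in the second corner, then $\xi_3<-3/4$ on the rest of the central stretch, so $\xi$ stays in $K_2$. Under $P_1$, the barrier for $K_2$ rules this out. Hence $J_1\subset[0,h/2]$.

Under $P_0$, we construct a member of $\mathcal I$ with $\xi(0)=\xi^*$. Let $q_1=v\wedge\frac14$. Prescribe $R_k=0$ for $k=2$ and $k\ge4$. Let $R_3$ rise smoothly from $0$ to $\mu$ inside $(1/4,1/3)$, with slope at most $1/2$, and then stay constant. Define $q_2,\dots,q_L$ by (C.1), and stop each one when it reaches $3/4$.

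Up to $v=1/3$ we have $q_\ell=v-R_\ell$, and afterwards (C.3) applies. Each $q_\ell$ is thus strictly increasing until it stops, and these functions come from some $\psi\in\Phi$. We check the conditions of Lemma 3.1.

- Let $k\ge2$. Stopping another arm does not affect $R_k$, since $g$ is the identity beyond $2/3$. The residual $R_k$ is zero up to $v=1/4$ and at most $S(c_0,1|k)$ until $q_k$ stops. It then increases to $S(c_0,1|k)+S(c_0,k|k)$.
- The residual $R_1$ is zero up to $v=1/4$. On the central stretch, $\xi=\xi^*$, so $R_1$ increases by (C.4) and Lemma C.2. Outside this stretch, no $t_\ell$ meets the support of $G_{1\ell}$, by Lemma C.1(a) and monotonicity. So $R_1$ is nondecreasing throughout. Its limit is $\sum_\ell S(c_0,\ell|1)=S(c_0,1|1)$.

Hence $\psi\in\mathcal I$, and its median effect is $2h$.

(iii) Let $\theta=\psi(\log2)$ for the function just constructed. Only its first coordinate exceeds $c_0$, and $\theta_k>\varphi_k(u_0)$ for all $k$. The models $P_0$ and $P_1$ differ only at ranks above $\frac12+\mu$, so $R_{k,\log2}(\theta)$ is the same in both. So is $M_k(\theta)$ for $k\ge2$, while $R_{1,\log2}(\theta)\le1/4<3/8\le M_1(\theta)$. Thus $\theta$ satisfies (3.1) under $P_1$. By (ii), it does not belong to $\Theta(\log2)$.

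(iv) Since $L\ge3$, every $b_{k\ell}$ is at most $\kappa$. The proof of Lemma A.1 applies unchanged with $c_0=\infty$. As $\kappa\Sigma<1$, the left side of (2.2) is injective in $\theta$. $\square$
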